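# The Communication Exponent of Parallel MTTKRP with a Preprocessed Tensor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms for the CP decomposition apply the matricized-tensor times Khatri-Rao product (MTTKRP) many times to one tensor. We determine the exponent of its parallel communication cost when the tensor may be preprocessed for free, local memory is unlimited, and processors may compute arbitrary smooth functions over any number of rounds. Consider a tensor of fixed order $N\ge3$ and side $n$, evenly distributed factor matrices with $R\le n$ columns, and $P\le n^{N-1}$ processors, with $P/R$ at least a large constant. For almost every tensor, the optimal number of words per processor is $nP^{-e+o(1)}$, where $e$ is an explicit function of $N$ and $\log_PR$. Up to the factor $P^{o(1)}$, this is $n/P^{1/N}$ for $R\le P^{(N-1)/N^2}$ and $n(R/P)^{1/(N-1)}$ for $R\ge P^{1/(N-1)}$. The lower bound converts communication-efficient algorithms, whatever their arithmetic, into tensor rank decompositions. Between the two thresholds, its sharp form also uses the recently determined exponent of rectangular matrix multiplication.

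## I. Introduction

Fitting a CP model to a dense tensor is an iterative process. The factor matrices change at every step, the tensor does not, and most of the work is spent in MTTKRP. On a distributed machine, one therefore wants to know how many words each MTTKRP must move once the tensor has been stored in the best possible way.

Ballard, Knight and Rouse [1] gave tight communication bounds for *atomic* algorithms, which form every product in the defining sum separately. They noted that their proof does not cover factoring through sums or Strassen-like algorithms. An algorithm could also store linear combinations of tensor entries, mix different columns, or spend a great deal of arithmetic to save one message. The question left open is what the problem itself costs.

We answer this question in the memory-independent setting with free preprocessing. Write $R=P^\rho$ and define

$$
e(\rho)=\begin{cases}
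\dfrac1N, & 0\le\rho\le\dfrac{N-1}{N^2},\\[2mm]
2\sqrt{\dfrac{\rho}{N-1}}-\dfrac{N\rho}{N-1}, & \dfrac{N-1}{N^2}<\rho<\dfrac1{N-1},\\[2mm]
\dfrac{1-\rho}{N-1}, & \dfrac1{N-1}\le\rho\le1 .
\end{cases}\tag{1}
$$

We call the second case the *middle range*. For tensors of fixed order $N\ge3$, this paper

- proves that, below an explicit size threshold, communication-efficient smooth algorithms for generic tensors yield bounds on asymptotic tensor rank, and derives communication lower bounds from this (Section IV);
- gives an algorithm that moves $nP^{-e(\rho)+o(1)}$ words per processor for any preprocessed $n\times\cdots\times n$ tensor, when $R\le P\le n^N$ and the factor matrices are evenly distributed (Section V);
- shows that this exponent is optimal for almost every tensor when $R\le n$, $P\le n^{N-1}$ and $P/R$ exceeds a constant, and that atomic algorithms miss it for every $0<\rho<1$ (Section VI).

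In the middle range, the sharp lower bound uses a quoted theorem on matrix multiplication (Fact IV.1). Without that theorem, our upper and lower exponents still differ by less than $0.017$ there. Section II fixes the model, Section III reviews earlier work, and Section VII lists open cases.

## II. Preliminaries

### A. MTTKRP

Let $\mathcal X$ be a real $I_1\times\cdots\times I_N$ tensor, with $N\ge3$ and $I=I_1\cdots I_N$. For matrices $A^{(k)}$ of size $I_k\times R$, put

$$
\Phi_{\mathcal X}(A^{(1)},\dots,A^{(N)})=\sum_{r=1}^R\sum_{\mathbf i}\mathcal X(\mathbf i)\prod_{k=1}^NA^{(k)}(i_k,r).\tag{2}
$$

We take the output mode to be $N$. MTTKRP maps $A^{(1)},\dots,A^{(N-1)}$ to the $I_N\times R$ matrix $B$ satisfying $\langle B,A^{(N)}\rangle=\Phi_{\mathcal X}(A^{(1)},\dots,A^{(N)})$ for all $A^{(N)}$. The tensor is *cubical* if every $I_k=n$.

### B. Computation Model

There are $P$ processors. Each entry of an input factor matrix starts at one or more of them, and each entry of $B$ has an owner. A word is one real number.

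**Definition II.1.** An *algorithm for $\mathcal X$* is a finite sequence of one-word messages, each with a sender and a receiver, such that:

1. each message is a $C^{N-1}$ function of its sender's inputs and of the messages that sender received earlier;
2. each output is a $C^{N-1}$ function of its owner's inputs and received messages;
3. the outputs equal $B$ on some nonempty open set of input factor matrices.

The functions need only be defined near the values that occur. The *cost* $W$ is the largest number of sends and receives at one processor. The *load* is the least $L$ such that every processor has at most $L$ inputs plus receives, and at most $L$ outputs plus sends.

The schedule and the functions may depend on $\mathcal X$ in any way. This allows every encoding or replication of the tensor, and it places no limit on local memory or arithmetic. Some regularity is necessary, since otherwise one real number could carry an entire matrix.

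The definition covers terminating programs that use $+,-,\times,\div$ and comparisons. Such a program has countably many execution paths, each followed on a semialgebraic set of inputs, and one of these sets has nonempty interior.

In the cubical case, a distribution is *$\delta$-balanced* if each processor owns at most $D=\delta\lceil NnR/P\rceil$ input and output entries. Then $W\ge L-D$.

### C. Tensor Rank

Treating the entries of $\mathcal X$ in (2) as variables gives a form that is linear in each of $N+1$ groups of variables. For dimensions $\mathbf q=(q_1,\dots,q_N)$ we call this form $T(\mathbf q;R)$. We write $T(q;R)$ when all $q_k=q$.

The rank of a multilinear form is the least number of products of linear forms, one in each group, that sum to it. We write $S\le S'$ if $S$ arises from $S'$ by a linear substitution in each group. This relation is preserved by the Kronecker product $\otimes$, and it implies $\operatorname{rank}S\le\operatorname{rank}S'$. The form $\langle P\rangle$ is the sum of $P$ products in disjoint variables. The *asymptotic rank* is $\widetilde{\mathrm R}(S)=\lim_t\operatorname{rank}(S^{\otimes t})^{1/t}$. Directly from (2),

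$$
T(\mathbf q;R)\otimes T(\mathbf q';R')\cong T\big((q_kq'_k)_k;RR'\big).\tag{3}
$$

Ranks are over $\mathbb C$ in Section IV and over $\mathbb R$ in Section V.

## III. Related Work

### A. Communication Lower Bounds

The bounds of Hong and Kung [2] and of Irony, Toledo and Tiskin [3] concern schedules of a prescribed set of products. So do the MTTKRP bounds of [1], their refinement by Ballard and Rouse [4], and the bounds for multiple tensor-times-matrix products [5]. Bounds for Strassen-like algorithms [6] and other bilinear algorithms [7] fix an algebraic identity first.

Abelson [8] introduced lower bounds for smooth two-party protocols, and Definition II.1 is a multiparty model of that kind. Gupta, Suomela and Vahidi [9] prove algorithm-independent bounds for rectangular matrix multiplication when both operands are distributed inputs. In our setting every processor may know the whole tensor, and the total traffic we prove necessary can exceed the size of the factor matrices by a power of $P$. Yu, Maddah-Ali and Avestimehr [10] relate linear codes for distributed matrix multiplication to bilinear rank. Our reduction starts from nonlinear algorithms with any number of rounds.

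Counting the parameters of a generic instance is a classical method in algebraic complexity [11]; see also Raz [12]. The new step here is to count only the low-order derivatives of the local functions. The highest derivatives are too numerous to count, but they enter linearly, and we extract a rank decomposition from them.

### B. Algorithms for MTTKRP

The parallel algorithms of [1] assign subtensors to a processor grid. Dimension trees [13], [14] save arithmetic by sharing partial contractions across modes. Our algorithm instead gives each processor one product of a low-rank identity, as has been done for matrix multiplication [15].

The identities come from Zhou's bound for weighted graph tensors [16], which extends OpenAI's proof that $\omega\le9/4$ [17]. To pass from graph tensors to MTTKRP, we use a degeneration of the type introduced by Strassen [18] and generalized by Vrana and Christandl [19].

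## IV. Lower Bounds

### A. Preliminary Lemmas

We first record properties of $e$ and lower bounds on the rank of $T$. We then show how a nearly complete family of decompositions bounds that rank from above.

Let $\bar e(\rho)=\min\{1/N,(1-\rho)/(N-1)\}$. The closure of the middle range is parametrized by

$$
\rho=(N-1)y^2,\qquad e=y(2-Ny),\qquad \tfrac1N\le y\le\tfrac1{N-1}.\tag{4}
$$

On this range,

$$
\frac1N-e=\frac{(Ny-1)^2}{N},\qquad \frac{1-\rho}{N-1}-e=\frac{(1-(N-1)y)^2}{N-1}.\tag{5}
$$

Hence $e$ is continuous and nonincreasing, $e\le\bar e$, and $e=\bar e$ outside the middle range. The gap $\bar e-e$ is largest when the two expressions in (5) agree. It then equals $\big((N-1)^{-1/2}-N^{-1/2}\big)^2<0.017$.

Let $\omega(a,b,c)$ be the exponent of the rank of multiplying a $t^a\times t^b$ matrix by a $t^b\times t^c$ matrix. It is nondecreasing in each argument. The following result is due to OpenAI, and we quote it from its statement in [20, Section 2.2]. Its upper-bound half appears in [16], [21].

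**Fact IV.1.** If $a,b,c>0$ and $1/a,1/b,1/c$ satisfy the strict triangle inequalities, then
$$\omega(a,b,c)=\frac{(ab+bc+ca)^2}{4abc}.$$

**Lemma IV.1.** Suppose $\widetilde{\mathrm R}(T(\mathbf q;R))\le P$, where $P\ge2$. Then

$$
\prod_kq_k\le P\qquad\text{and}\qquad R\prod_{k\ne j}q_k\le P\quad\text{for every }j.\tag{6}
$$

If all $q_k=q$ and $R=P^\rho$, then $q\le P^{\bar e(\rho)}$. With Fact IV.1, $q\le P^{e(\rho)}$.

*Proof.* Splitting the groups of variables into two sets turns a form into a matrix. The rank of this matrix is multiplicative under $\otimes$ and is at most the rank of the form. It is therefore at most $\widetilde{\mathrm R}$.

Separating $\mathcal X$ from all factor matrices gives rank $\prod_kq_k$. Now separate $\mathcal X$ and $A^{(j)}$ from the rest. The monomials $\prod_{k\ne j}A^{(k)}(i_k,r)$ are distinct. Their coefficients $\sum_{i_j}\mathcal X(\mathbf i)A^{(j)}(i_j,r)$ have disjoint supports. The rank is thus $R\prod_{k\ne j}q_k$. This proves (6), and hence $q\le P^{\bar e(\rho)}$.

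Let $\rho$ lie in the middle range. Merging the groups $A^{(2)},\dots,A^{(N)}$ into one does not increase rank, and it turns $T(q;R)$ into matrix multiplication with dimensions $q,q^{N-1},R$. Therefore

$$
\omega(x,(N-1)x,\rho)\le1\qquad\text{for }0<x\le\log_Pq.
$$

The hypothesis of Fact IV.1 for this triple is $(N-1)/N<\rho/x<(N-1)/(N-2)$. By (4), it holds at $x=e(\rho)$ and so in a neighborhood of that point. There,

$$
\omega(x,(N-1)x,\rho)=\frac{((N-1)x+N\rho)^2}{4(N-1)\rho}.
$$

This function is strictly increasing in $x$ and equals $1$ at $x=e(\rho)$. Hence $\log_Pq\le e(\rho)$. ∎

**Lemma IV.2.** Let $S\subseteq\mathbb C^{I_1}\otimes\cdots\otimes\mathbb C^{I_N}$ be a subspace of codimension at most $I/2^N$, and let $h_k=\lceil I_k/2\rceil$. There are linear maps $g_k:\mathbb C^{I_k}\to\mathbb C^{h_k}$ such that $g_1\otimes\cdots\otimes g_N$ maps $S$ onto $\mathbb C^{h_1}\otimes\cdots\otimes\mathbb C^{h_N}$.

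*Proof.* Let $E$ be the annihilator of $S$, so that $\dim E\le I/2^N$. By duality, it suffices to find subspaces $F_k$ of dimension $h_k$ with $E\cap(F_1\otimes\cdots\otimes F_N)=0$.

Consider the closure of the orbit of $E$ under $\prod_k\mathrm{GL}_{I_k}$ in the Grassmannian. Borel's theorem states that a connected solvable group acting on a nonempty projective variety has a fixed point [22, Theorem 10.4]. So this closure contains a subspace $E_0$ fixed by all tuples of invertible upper triangular matrices.

The diagonal matrices act on the standard basis tensors by distinct characters, so $E_0$ is spanned by basis tensors. Invariance under the triangular matrices shows that their index set is closed under decreasing a coordinate. If this set contained an index with $i_k>I_k/2$ for all $k$, it would have more than $I/2^N$ elements. Thus $E_0\cap F=0$, where $F$ is spanned by the basis tensors with all $i_k>I_k/2$.

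Meeting $F$ trivially is an open condition. It therefore holds for some point $gE$ of the orbit, and $g^{-1}F$ is the required product of subspaces. ∎

Call a space $V$ of $N$-linear forms in matrices $U_k\in\mathbb C^{I_k\times R}$ a *$(P,L)$-space* if there are linear forms $\ell_{p,k,j}$, for $p\in[P]$, $k\in[N]$ and $j\in[L]$, with

$$
V=\operatorname{span}\Big\{\prod_{k=1}^N\ell_{p,k,j_k}(U_k):\ p\in[P],\ \mathbf j\in[L]^N\Big\}.
$$

**Lemma IV.3.** Let $2L\le\min_kI_k$ and $q_k=\lfloor I_k/(2L)\rfloor$. Suppose $V$ is a $(P,L)$-space and $S=\{\mathcal X:\Phi_{\mathcal X}\in V\}$ has codimension at most $I/2^N$. Then $\widetilde{\mathrm R}(T(\mathbf q;R))\le P$.

*Proof.* Take $g_k$ from Lemma IV.2 and substitute $U_k=g_k^{\mathsf T}U_k'$. This sends $\Phi_{\mathcal X}$ to $\Phi_{(g_1\otimes\cdots\otimes g_N)\mathcal X}$, and sends each $\ell_{p,k,j}$ to a linear form $\ell'_{p,k,j}$. By surjectivity, every basis tensor $\mathcal E_{\mathbf i}$ of dimensions $\mathbf h$ satisfies

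$$
\Phi_{\mathcal E_{\mathbf i}}=\sum_{p,\mathbf j}c_{p,\mathbf j,\mathbf i}\prod_k\ell'_{p,k,j_k}
$$

for some scalars $c_{p,\mathbf j,\mathbf i}$. Multiply by a variable $x_{\mathbf i}$ and sum over $\mathbf i$. For each $p$, the right side is a linear substitution into $Y=T(L;1)$. Hence $T(\mathbf h;R)\le\langle P\rangle\otimes Y$. Since $q_kL\le h_k$, equation (3) gives

$$
T(\mathbf q;R)\otimes Y\le\langle P\rangle\otimes Y.
$$

The common factor is removed by the standard device of reusing it. Induction gives $T(\mathbf q;R)^{\otimes t}\otimes Y\le\langle P^t\rangle\otimes Y$ for all $t$. Thus $\operatorname{rank}T(\mathbf q;R)^{\otimes t}\le P^tL^N$. Take $t$-th roots and let $t\to\infty$. ∎

### B. From Communication to Tensor Rank

The next theorem is the main step. The decomposition it produces uses only $P$ products in the asymptotic sense, although each processor was allowed unlimited arithmetic.

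**Theorem IV.1.** Let $P,L,R$ be positive integers with

$$
2L\le\min_kI_k\qquad\text{and}\qquad(N-2)PL^{N-1}\le I/2^N.\tag{7}
$$

Put $q_k=\lfloor I_k/(2L)\rfloor$. If $\widetilde{\mathrm R}(T(\mathbf q;R))>P$, then the tensors $\mathcal X$ that have a $P$-processor algorithm of load at most $L$ lie in the zero set of a nonzero polynomial.

*Proof.* We write an algorithm as a system of equations, differentiate it once in each input mode, and then count dimensions.

*Step 1: the equations.* Fix $\mathcal X$ and an algorithm of load at most $L$. List the inputs and received words of processor $p$ in a vector $z^p\in\mathbb R^L$. List its outputs and sent words in $w^p\in\mathbb R^L$. Pad both with zeros. Then $w^p=f_p(z^p)$ for a $C^{N-1}$ map $f_p$. Stacking over processors gives

$$
w=f(z),\qquad z=Jw+\sum_{k<N}K_kA^{(k)},\qquad B=Hw.\tag{8}
$$

Factor matrices are read as vectors here. The $0/1$ matrices $J,K_k,H$ deliver messages, place inputs and select outputs. We call them the *wiring*. Their sizes are fixed, so there are finitely many wirings.

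Choose a point $(A_0^{(k)})_{k<N}$ in the open set where the algorithm is correct. Let $D_j$ be the $j$-th derivative of $f$ at the corresponding value of $z$. It is the direct sum of $j$-linear maps $D_j^p:(\mathbb R^L)^j\to\mathbb R^L$. Each word depends only on earlier messages, so $D_1J$ is nilpotent. Hence

$$
G:=\sum_{i=0}^{PL-1}(D_1J)^i=(\mathrm{Id}-D_1J)^{-1}.
$$

Let $\theta$ list the entries of all $D_j^p$ with $1\le j\le N-2$. Its length is

$$
d=P\sum_{j=1}^{N-2}L^{j+1}\le(N-2)PL^{N-1}\le I/2^N.\tag{9}
$$

Because $N\ge3$, this list includes $D_1$. So $G$ is a polynomial in $\theta$.

*Step 2: the derivatives.* Substitute $A^{(k)}=A_0^{(k)}+\tau_kU_k$ for $k<N$. For nonempty $Q\subseteq[N-1]$, let $z_Q$ and $w_Q$ be the mixed derivatives at $\tau=0$, taken once in each $\tau_k$ with $k\in Q$. The chain rule gives

$$
w_Q=\sum_{\pi}D_{|\pi|}\big(z_{Q'}:Q'\in\pi\big),
$$

where $\pi$ runs over the set partitions of $Q$. By (8), $z_{\{k\}}=Jw_{\{k\}}+K_kU_k$, while $z_Q=Jw_Q$ for $|Q|\ge2$. Solving these equations yields

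$$
z_{\{k\}}=(\mathrm{Id}+JGD_1)K_kU_k,\qquad
w_Q=G\sum_{|\pi|\ge2}D_{|\pi|}\big(z_{Q'}:Q'\in\pi\big)\quad(|Q|\ge2).\tag{10}
$$

By induction, for every proper subset $Q$ of $[N-1]$, the vector $z_Q$ is multilinear in $(U_k)_{k\in Q}$, with coefficients polynomial in $\theta$. These polynomials depend only on the wiring. For $Q=[N-1]$, the remaining derivative $D_{N-1}$ occurs in (10) only in the term for the partition into singletons.

MTTKRP is multilinear, so $Hw_{[N-1]}$ is the MTTKRP of $U_1,\dots,U_{N-1}$. Pair it with a further matrix $U_N$, and put $v=(HG)^{\mathsf T}U_N$. We obtain

$$
\Phi_{\mathcal X}(U_1,\dots,U_N)=\sum_{p=1}^P\Big\langle v^p,\ D^p_{N-1}\big(z^p_{\{1\}},\dots,z^p_{\{N-1\}}\big)\Big\rangle+\Gamma_\theta(U_1,\dots,U_N).\tag{11}
$$

The form $\Gamma_\theta$ collects the other partitions, and its coefficients are polynomial in $\theta$.

The coordinates of $z^p_{\{k\}}$ are $L$ linear forms in $U_k$. The coordinates of $v^p$ are $L$ linear forms in $U_N$. All their coefficients are polynomial in $\theta$. Let $V_\theta$ be the $(P,L)$-space they define. Equation (11) says that

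$$
\Phi_{\mathcal X}-\Gamma_\theta\in V_\theta.\tag{12}
$$

*Step 3: the dimensions.* Fix a wiring. The polynomial formulas above define $\Gamma_\theta$ and $V_\theta$ for every $\theta\in\mathbb C^d$. Let $Z$ be the set of complex pairs $(\theta,\mathcal X)$ satisfying (12). Adding the coefficients of a linear combination as unknowns turns (12) into polynomial equations. So $Z$ is a projection of an algebraic set, and it is constructible by Chevalley's theorem.

The fiber of $Z$ over $\theta$ is either empty or a translate of the subspace $S_\theta=\{\mathcal X:\Phi_{\mathcal X}\in V_\theta\}$. Since $\widetilde{\mathrm R}(T(\mathbf q;R))>P$, Lemma IV.3 gives $\dim S_\theta<I-I/2^N$ for every $\theta$. By (9), $\dim Z<I$. The projection of $Z$ to the $\mathcal X$ coordinates therefore lies in a proper algebraic subset of $\mathbb C^I$. Take the union over the finitely many wirings. ∎

### C. Memory-Independent Lower Bounds

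The real zero set of a nonzero polynomial has measure zero. For given dimensions, there are countably many triples $(P,L,R)$. So for almost every $\mathcal X$, every algorithm whose load satisfies (7) also satisfies $\widetilde{\mathrm R}(T(\mathbf q;R))\le P$. Both corollaries refer to these tensors.

**Corollary IV.1.** Let $I_*=\min_kI_k$ and $2\le P\le I$. For almost every $\mathcal X$, every algorithm has load

$$
L\ge\frac14\min\left\{I_*,\ \max\left\{\Big(\frac IP\Big)^{1/N},\ \Big(\frac{I\min(R,I_*)}{I_*P}\Big)^{1/(N-1)}\right\}\right\}.
$$

*Proof.* If the first condition in (7) fails, then $L>I_*/2$. If the second fails, then $2^N(N-2)\le4^{N-1}$ gives

$$
L>\tfrac14(I/P)^{1/(N-1)}.\tag{13}
$$

This suffices, because $(I/P)^{1/(N-1)}$ is at least both terms of the maximum. If both conditions hold, then $q_k\ge I_k/(4L)$. Apply (6) with $j$ a mode of smallest dimension. ∎

**Corollary IV.2.** In the cubical case, suppose $R\le\min(n,P)$ and $2\le P\le n^{N-1}$. Write $R=P^\rho$. For almost every $\mathcal X$, every algorithm has load

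$$
L\ge\tfrac14\,nP^{-e(\rho)}.
$$

In the middle range this uses Fact IV.1. With $\bar e$ in place of $e$, it holds without that fact.

*Proof.* If $L>n/2$, there is nothing to prove. If (7) holds, Lemma IV.1 gives $n/(4L)\le q\le P^{e(\rho)}$, or the same with $\bar e$.

Otherwise (13) gives $L>\frac14n(n/P)^{1/(N-1)}$. It remains to check that $P^{1-(N-1)e(\rho)}\le n$. For $\rho\ge1/(N-1)$, the left side equals $R$. For smaller $\rho$, it is at most $P^{1/(N-1)}$, since $e$ is nonincreasing. Both quantities are at most $n$. ∎

## V. Algorithms

### A. Base Identities

A *graph tensor* has one group of variables for each vertex and one summation index for each edge. The index on edge $\{j,k\}$ takes $Q_{jk}$ values. The variables at a vertex are labeled by the indices on its edges. The form is the sum, over all index values, of the product of the selected variables. We use the following case of Zhou's theorem [16, Theorem 1.2], in which the cover consists of one outer product. The statement does not depend on the base $b>1$.

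**Fact V.1.** Over any field, suppose $a_j\ge0$ and $\log_bQ_{jk}\le a_ja_k$ on every edge. Then the graph tensor has $\log_b\widetilde{\mathrm R}\le\frac14(\sum_ja_j)^2$.

The form $T$ is not a graph tensor, because its column index is shared by $N$ groups. We build that index from indices shared by pairs.

**Lemma V.1.** For every $\rho\in[0,1]$ and $\eta>0$, there are positive integers $q_0,R_0$ and $P_0\ge2$ with

$$
\operatorname{rank}T(q_0;R_0)\le P_0,\qquad R_0\ge P_0^{\rho-\eta},\qquad q_0\ge P_0^{e(\rho)-\eta}.
$$

*Proof.* First let $\rho$ and $e$ be given by (4). For a large integer $b$, set $q=\lfloor b^e\rfloor$ and $s=\lfloor(b^{y^2}-1)/2\rfloor$. Let $\mathcal G$ be the complete graph tensor on vertices $0,\dots,N$ with $Q_{0k}=q$ and $Q_{jk}=2s+1$ for distinct $j,k\ge1$. Apply Fact V.1 with $a_0=2-Ny$ and $a_1=\cdots=a_N=y$. These weights are nonnegative and sum to $2$, so $\widetilde{\mathrm R}(\mathcal G)\le b$.

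For $1\le j<k\le N$, call the edge index $u_{jk}\in\{-s,\dots,s\}$, and put $u_{kj}=-u_{jk}$. Define

$$
c(u)=\sum_{1\le j<k<l\le N}(u_{jk}+u_{kl}+u_{lj})^2.
$$

Every monomial in the expansion of $c$ involves only edges that meet at a common vertex. Thus $c$ is a sum of integer functions, each determined by the label of one variable. For $\lambda\ne0$, rescaling the variables therefore turns $\mathcal G$ into the form $\mathcal G_\lambda$ in which each term is multiplied by $\lambda^{c(u)}$.

The form $\mathcal G_\lambda$ is a polynomial in $\lambda$, say of degree $\Delta$. Interpolating $\mathcal G_\lambda^{\otimes t}$ at $\Delta t+1$ nonzero points gives

$$
\operatorname{rank}\mathcal G_0^{\otimes t}\le(\Delta t+1)\operatorname{rank}\mathcal G^{\otimes t}.
$$

Hence $\widetilde{\mathrm R}(\mathcal G_0)\le b$.

The terms of $\mathcal G_0$ are those with $u_{jl}=u_{jk}+u_{kl}$ for all distinct $j,k,l$. On these terms, the indices at any one vertex $k\ge1$ determine all of $u$. So $u$ acts as a column index, and $\mathcal G_0\cong T(q;R')$, where $R'$ counts the surviving $u$. The choices $u_{jk}=v_j-v_k$, with $v_N=0$ and $v_1,\dots,v_{N-1}\in\{0,\dots,s\}$, show that

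$$
R'\ge(s+1)^{N-1}\ge b^\rho/3^{N-1}.
$$

For large $t$, the triple $(q_0,R_0,P_0)=(q^t,R'^t,(2b)^t)$ satisfies the rank bound. It satisfies the other two inequalities when $b$ is large.

For smaller $\rho$, use the triple for $y=1/N$. For $\rho=1$, use $(q_0,R_0,P_0)=(1,2,2)$. On $[1/(N-1),1]$ the function $e$ is linear. By (3), Kronecker products of suitable powers of the two endpoint identities approximate every point of this segment. ∎

### B. Parallel Coded Algorithm

Consider the cubical case with $R=P^\rho\le P$ and $2\le P\le n^N$. Fix $\eta>0$, and fix one identity from Lemma V.1 for each multiple of $\eta$ in $[0,1]$. Use the identity for the largest multiple not exceeding $\rho$. There are finitely many choices, so $P_0$ is bounded in terms of $N$ and $\eta$.

Put $t=\lceil\log_{P_0}P\rceil$, $q=q_0^t$, $R'=R_0^t$ and $m=\lceil n/q\rceil$. Since $e$ is nonincreasing and $P^{e(\rho)}\le n$, we have

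$$
m\le2nP^{-e(\rho)+\eta},\qquad\lceil R/R'\rceil\le2P^{2\eta}.\tag{14}
$$

The $t$-th power of the identity has the form

$$
T(q;R')=\sum_{p\in[P_0]^t}\xi_p(\mathcal X)\prod_{k=1}^N\alpha_{p,k}(A^{(k)}),\tag{15}
$$

with linear forms $\xi_p$ and $\alpha_{p,k}$. For each $k$, the coefficients of the $\alpha_{p,k}$ form a matrix $M_k^{\otimes t}$, where $M_k$ is $P_0\times q_0R_0$. By (6), $q_0R_0\le P_0$. We pad $M_k$ with zero columns to make it square.

#### 1) Data Distribution

We use virtual processors indexed by $[P_0]^t$, at most $P_0$ of them on each real processor. Pad the tensor with zeros to side $qm$ and cut it into $q^N$ blocks of side $m$. Virtual processor $p$ stores one *coded block* $\mathcal X_p$. It is the linear combination of these blocks with the coefficients of $\xi_p$. Forming the coded blocks is the preprocessing.

The columns are handled in batches of $R'$, again padded with zeros. In a batch, each factor matrix consists of $qR'$ vectors of length $m$. We label them by strings in $([q_0]\times[R_0])^t\subseteq[P_0]^t$. The label names the vector's *home* processor. The other virtual processors hold zero vectors.

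#### 2) Algorithm

For each batch:

1. Send each input entry to the home of its vector.
2. For each $k<N$, apply $M_k^{\otimes t}$ across the virtual processors. Processor $p$ obtains a vector $a_{p,k}\in\mathbb R^m$.
3. At each $p$, contract $\mathcal X_p$ with $a_{p,1},\dots,a_{p,N-1}$ to obtain $b_p\in\mathbb R^m$.
4. Apply $(M_N^{\mathsf T})^{\otimes t}$ to the vectors $b_p$.
5. Send each output entry from its home to its owner.

Steps 2 and 4 apply one Kronecker factor at a time. In stage $j$, processors whose labels differ only in position $j$ exchange vectors, and each forms its linear combination.

#### 3) Analysis

**Theorem V.1.** Fix $N\ge3$, $\delta\ge1$ and $\epsilon>0$. Let $R=P^\rho\le P$ and $2\le P\le n^N$. For every cubical tensor and every $\delta$-balanced distribution, the coded algorithm with small enough $\eta$ computes MTTKRP at cost

$$
W=O\big(nP^{-e(\rho)+\epsilon}\big).
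$$

Each processor stores $O(n^NP^{-Ne(\rho)+\epsilon})$ words of coded tensor. The constants depend only on $N,\delta,\epsilon$.

*Proof.* Equation (15) is an equality of coefficients. By multilinearity, it remains true when tensor entries are replaced by blocks, factor entries by vectors, and products by full contractions. Its left side then becomes $\Phi_{\mathcal X}$ for the batch. Its right side becomes $\sum_p\langle b_p,\alpha_{p,N}(A^{(N)})\rangle$. Step 4 extracts the coefficients of $A^{(N)}$, which are the entries of $B$.

In one stage, a virtual processor sends and receives at most $2P_0m$ words. There are $Nt=O(\log P)$ stages per batch. Steps 1 and 5 cost each home $O(m)$ words per batch. They cost each owner at most $D$ words over all batches. By (14), the total is

$$
O\big(nP^{-e(\rho)+3\eta}\log P+D\big).
$$

Since $e(\rho)\le1-\rho$ and $nP^{-e(\rho)}\ge1$, we have $D=O(nP^{-e(\rho)})$. Each real processor stores at most $P_0m^N$ coded entries. Taking $\eta=\epsilon/(N+1)$ proves both bounds. ∎

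Identity (15) does not single out an output mode, so the same coded blocks serve all $N$ MTTKRPs of a CP iteration. Because $q_0^N\le P_0$, the exchange pattern above also forms the coded blocks from a block layout of $\mathcal X$. This costs $O(m^N\log P)$ words per processor, once.

## VI. Discussion

### A. Optimality

**Theorem VI.1.** Fix $N\ge3$, $\delta\ge1$ and $\epsilon>0$. There is a constant $C$ with the following property. Suppose $R\le n$ and $CR\le P\le n^{N-1}$, write $R=P^\rho$, and fix a $\delta$-balanced distribution. For almost every cubical tensor of side $n$, the least cost $W^*$ among the algorithms of Definition II.1 satisfies

$$
\tfrac18\,nP^{-e(\rho)}\ \le\ W^*\ \le\ C\,nP^{-e(\rho)+\epsilon}.
$$

The upper bound holds for every tensor. Fact IV.1 is needed only for the lower bound in the middle range.

*Proof.* The upper bound is Theorem V.1. Put $\Lambda=nP^{-e(\rho)}$. Corollary IV.2 gives

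$$
W^*\ge\Lambda/4-\delta NnR/P-\delta.
$$

From $e\le(1-\rho)/(N-1)$ we get $nR/P\le\Lambda(R/P)^{(N-2)/(N-1)}$. From $e\le1/N$ and $n\ge P^{1/(N-1)}$ we get $\Lambda\ge P^{1/(N(N-1))}$. For large $C$, each subtracted term is therefore at most $\Lambda/16$. ∎

For $R\le P^{(N-1)/N^2}$, all $R$ columns cost the same as one column, up to $P^{o(1)}$. In this range the algorithm stores only $(I/P)P^{o(1)}$ tensor words per processor, so further memory does not improve the exponent. For larger $R$, the cost must grow. In particular, the bound $\Omega(n(R/P)^{1/(N-1)})$ exceeds a processor's share $nR/P$ of a factor matrix by the factor $(P/R)^{(N-2)/(N-1)}$, even if every processor holds the entire tensor.

### B. Comparison with Atomic Algorithms

The stationary algorithm of [1] keeps one uncoded copy of the tensor and moves $O(nR/P^{1/N})$ words per processor. For a fair comparison, atomic algorithms should also be allowed to replicate the tensor for free.

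In an atomic algorithm, some processor forms at least $n^NR/P$ products. Each product is determined by the $N$ factor matrix entries it touches, one of which is an output. The processor must own or communicate each such entry, or a partial sum of it. Hence $L^N\ge n^NR/P$. Assigning about $P/R$ processors to each column attains this bound within a constant factor. The best atomic exponent is therefore $(1-\rho)/N$.

This is smaller than $e(\rho)$ for every $0<\rho<1$. Outside the middle range, this is immediate from (1). Inside it, (4) and (5) give

$$
e-\frac{1-\rho}N=\frac{(N-1)y^2-(Ny-1)^2}{N}>0,
$$

because $0\le Ny-1\le y$. The table shows two cases for $N=3$, with factors $P^{o(1)}$ omitted.

| Algorithms | $R=P^{2/9}$ | $R=P^{1/2}$ |
|---|---|---|
| Stationary algorithm of [1] | $nP^{-1/9}$ | $nP^{1/6}$ |
| Best atomic, free replication | $nP^{-7/27}$ | $nP^{-1/6}$ |
| Best in Definition II.1 | $nP^{-1/3}$ | $nP^{-1/4}$ |

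The savings are asymptotic. The base identities may be very large, and we make no claim about practical speed or numerical stability. The lower bounds hold at finite sizes with the constants stated.

## VII. Conclusion

In the range of Theorem VI.1, unlimited local arithmetic, nonlinear messages and additional rounds do not improve on the exponent of a simple scheme: encode linearly, contract coded blocks locally, and decode linearly. The proof depends on the tensor having order at least three. For a matrix, the derivatives that carry its entries are the same first derivatives that route the data, and the separation in (11) disappears.

Several cases remain open. For $R>P^{(N-1)/N^2}$, our optimal algorithm stores polynomially more than one copy's worth of tensor data, and we have not determined the best cost under a tighter memory limit. We also have not determined the exponent for $R>n$ or for the sequential model. Finally, the lower bounds hold for almost every tensor but do not exhibit a particular one. Sparse or otherwise structured tensors can be cheaper.

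## References

[1] G. Ballard, N. Knight, and K. Rouse, "Communication lower bounds for matricized tensor times Khatri-Rao product," *IPDPS*, 2018. arXiv:1708.07401.

[2] J. W. Hong and H. T. Kung, "I/O complexity: The red-blue pebble game," *STOC*, 1981.

[3] D. Irony, S. Toledo, and A. Tiskin, "Communication lower bounds for distributed-memory matrix multiplication," *J. Parallel Distrib. Comput.*, vol. 64, 2004.

[4] G. Ballard and K. Rouse, "General memory-independent lower bound for MTTKRP," *SIAM Conf. on Parallel Processing for Scientific Computing*, 2020.

[5] H. Al Daas, G. Ballard, L. Grigori, S. Kumar, and K. Rouse, "Communication lower bounds and optimal algorithms for multiple tensor-times-matrix computation," arXiv:2207.10437, 2022.

[6] G. Ballard, J. Demmel, O. Holtz, and O. Schwartz, "Graph expansion and communication costs of fast matrix multiplication," *J. ACM*, vol. 59, 2012.

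[7] E. Solomonik, J. Demmel, and T. Hoefler, "Communication lower bounds of bilinear algorithms for symmetric tensor contractions," *SIAM J. Sci. Comput.*, vol. 43, 2021.

[8] H. Abelson, "Lower bounds on information transfer in distributed computations," *J. ACM*, vol. 27, 1980.

[9] C. Gupta, J. Suomela, and H. Vahidi, "Rectangular matrix multiplication in the low-bandwidth model," arXiv:2606.04652, 2026.

[10] Q. Yu, M. A. Maddah-Ali, and A. S. Avestimehr, "Straggler mitigation in distributed matrix multiplication: Fundamental limits and optimal coding," *IEEE Trans. Inform. Theory*, vol. 66, 2020.

[11] P. Bürgisser, M. Clausen, and M. A. Shokrollahi, *Algebraic Complexity Theory*. Springer, 1997.

[12] R. Raz, "Elusive functions and lower bounds for arithmetic circuits," *Theory of Computing*, vol. 6, 2010.

[13] A.-H. Phan, P. Tichavský, and A. Cichocki, "Fast alternating LS algorithms for high order CANDECOMP/PARAFAC tensor factorizations," *IEEE Trans. Signal Process.*, vol. 61, 2013.

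[14] L. Ma and E. Solomonik, "Efficient parallel CP decomposition with pairwise perturbation and multi-sweep dimension tree," arXiv:2010.12056, 2020.

[15] K. Censor-Hillel, P. Kaski, J. H. Korhonen, C. Lenzen, A. Paz, and J. Suomela, "Algebraic methods in the congested clique," *PODC*, 2015.

[16] H. Zhou, "Asymptotic rank of weighted graph tensors via completely positive bounds," arXiv:2610.34273, 2026.

[17] OpenAI, "An upper bound of 9/4 for the matrix multiplication exponent," preprint, github.com/openai/math, 2026.

[18] V. Strassen, "Relative bilinear complexity and matrix multiplication," *J. Reine Angew. Math.*, vol. 375/376, 1987.

[19] P. Vrana and M. Christandl, "Entanglement distillation from Greenberger–Horne–Zeilinger shares," *Comm. Math. Phys.*, vol. 352, 2017.

[20] Z. Wang, Y. Cao, H. Li, and X.-S. Gao, "Three-block bounds for the asymptotic rank of weighted graph tensors," arXiv:2611.37796, 2026.

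[21] A. Amanov, M. van den Berg, and J. Zuiddam, "Multiplying matrices via polynomials: Exposition and barriers," arXiv:2610.30054, 2026.

[22] A. Borel, *Linear Algebraic Groups*, 2nd ed. Springer, 1991.
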